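# A PRIMAL-DUAL INTERIOR-POINT FILTER METHOD FOR NONLINEAR PROGRAMMING: SUMMABLE KKT RESIDUALS UNDER THE MANGASARIAN–FROMOVITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva, Ulbrich, Ulbrich, and Vicente [20] proved that the KKT residual of their interior-point filter method tends to zero along a subsequence. Their hypotheses include bounded multipliers, uniformly invertible KKT matrices, and Hessian approximations consistent with the true Hessian. We modify the method and remove these three hypotheses. We assume bounded primal iterates, Lipschitz gradients, full rank Jacobians at the iterates, a size and an inertia condition on the Hessian approximations, and successful restoration phases. All limit points are then feasible. If they satisfy the Mangasarian–Fromovitz condition, then infeasibility, complementarity, and the squared dual residual are summable over all iterations, and the filter is augmented only finitely often.

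If, in addition, the problem is analytic, the whole primal sequence converges, without strict complementarity or second-order conditions. A cubic example shows that the unmodified method does not have these properties.

**Key words.** interior-point methods, primal-dual, filter, global convergence, degenerate problems, inexact Hessians

## 1. Introduction

The filter technique of Fletcher and Leyffer [11] was brought into primal-dual interior-point methods by Ulbrich, Ulbrich, and Vicente [21]. Their method has a single loop, and its barrier parameter is the current complementarity $\mu=x^Tz/n$. Silva, Ulbrich, Ulbrich, and Vicente [20] extended it to inexact Hessians and to filter entries that contain the objective function. Let $\theta$ measure infeasibility and lack of centrality, and let $\theta_\ell$ be the norm of the gradient of the Lagrangian. The main result [20, Theorem 4.1] is

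$$\liminf_{k\to\infty}\ \theta(w_k)+\theta_\ell(w_k)+\mu_k=0. \tag{1.1}$$

Three of its hypotheses are restrictive. The multipliers must stay bounded. The inverse KKT matrices must stay bounded, which forces linear independence of the active constraints and strict complementarity at a limiting KKT point. The Hessian approximations must also yield a Newton-like decrease of $\theta_\ell$, for instance by reproducing the true Hessian along the gradient of the Lagrangian. It is suggested in [20, §2.5] that this last requirement cannot be relaxed further within that framework.

In this paper we modify the method so that none of the three is needed. Suppose that the primal iterates are bounded, the gradients are Lipschitz, the Jacobians at the iterates have full rank, and restoration succeeds when called. The Hessian approximations need only satisfy a size and an inertia condition, which a multiple of the identity always does. We prove that either some limit point is feasible and violates the Mangasarian–Fromovitz constraint qualification (MFCQ), or

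$$\sum_{k=0}^\infty\big(\theta(w_k)+\theta_\ell(w_k)^2+\mu_k\big)<\infty. \tag{1.2}$$

In the second case every limit point is a KKT point, and only $\mathcal O(\epsilon^{-2})$ terms of (1.2) exceed $\epsilon^2$. When MFCQ holds at the limit points we also obtain convergence of $\{x_k\}$ for analytic problems. With exact Hessians and suitable parameters, convergence to a nondegenerate solution is superlinear.

Two changes produce these results. First, the centering parameter grows with the Newton decrement and may exceed one. This makes $\sqrt\mu$ dominate the dual residual, however poor the Hessian approximation is. Second, infeasibility and step length are measured relative to $\mu$, so that all estimates are uniform as $\mu\to0$. We keep the KKT matrix, the step decomposition, and the logic of the acceptance tests of [20]. Of the two optimality entries proposed there we treat only $f+c\mu$, which is the one reported to perform best.

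Several earlier results are close to ours. Strong global convergence theories exist for interior methods that solve a sequence of barrier problems [4, 5], and a filter theory for such subproblems is given in [22]. These guarantees concern subsequences or outer iterates. Barrier parameters that change in every iteration are studied in [1, 17]. For filter methods of inexact restoration type, Gonzaga, Karas, and Vanti [12] obtain stationarity of all limit points. The order $\epsilon^{-2}$ is known for SQP-type methods [7, 9], for barrier methods with convex constraints [8], and for a Fritz John residual in a feasible direction method [14]. Better orders are available for barrier methods using second derivatives, from a strictly feasible start [13] or for a fixed barrier parameter [19]. The single-loop interior methods in [6, 18] do not cover nonlinear equality constraints. Convergence of SQP iterates on tame problems is proved in [3]. We are not aware of an earlier interior-point or filter method for general nonconvex constraints for which (1.2) is known under MFCQ.

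Section 2 describes the steps and the neighborhood, and Section 3 states the algorithm. Section 4 proves (1.2). Section 5 treats convergence of the iterates. We report no numerical results.

## 2. Interior-point framework

We consider

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\ge0, \tag{2.1}$$

where $f$ and $h=(h_1,\dots,h_m)$ are continuously differentiable on an open set containing $\mathbb R^n_+$. The Lagrangian is $\ell(w)=f(x)+h(x)^Ty-x^Tz$, with $w=(x,y,z)$. Norms without a subscript are Euclidean, $e$ is the vector of ones, and $\circ$ is the componentwise product. For $(x,z)>0$ we write $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and

$$A=\nabla h(x),\qquad r=\nabla_x\ell(w),\qquad \mu=\frac{x^Tz}{n},\qquad q=Xz-\mu e,$$

$$\theta(w)=\|h(x)\|+\|q\|,\qquad \theta_\ell(w)=\|r\|,\qquad \pi=1+\|y\|+\|z\|.$$

Given $\gamma,\bar\sigma\in(0,1)$, we fix constants

$$b=\sqrt{2n/\gamma},\qquad c\ge\frac{12b^2}{1-\bar\sigma},\qquad \delta=\frac bc,\qquad \omega=\frac\delta4. \tag{2.2}$$

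Thus $b^2>2$ and $\delta b\le1/12$.

**2.1. Step computation.** Let $H$ be symmetric, and set

$$W=H+X^{-1}Z,\qquad \mathrm{KKT}(w)=\begin{pmatrix}H&A&-I\\A^T&0&0\\Z&0&X\end{pmatrix}.$$

All we ask of $H$ is that, for some $c_H,C_H>0$,

$$\|H\|\le C_H\pi,\qquad u^TWu\ge\max\Big\{\tfrac12u^TX^{-1}Zu,\ c_H\pi\|u\|^2\Big\}\quad\text{if }A^Tu=0. \tag{2.3}$$

The choice $H=\pi I$ always qualifies. So does any symmetric matrix of norm $\mathcal O(\pi)$ after a suitable multiple of $\pi I$ is added. Under (2.3), $\|u\|_W=(u^TWu)^{1/2}$ is a norm on the null space of $A^T$, and $\mathrm{KKT}(w)$ is invertible if $A$ has full column rank.

Steps are written $s=(s_x,s_y,s_z)$. The normal step $s^n$, which is that of [20], and two auxiliary steps are defined by

$$\mathrm{KKT}(w)s^n=-\begin{pmatrix}0\\h(x)\\q\end{pmatrix},\quad \mathrm{KKT}(w)s^d=-\begin{pmatrix}r\\0\\0\end{pmatrix},\quad \mathrm{KKT}(w)s^c=\begin{pmatrix}0\\0\\\mu e\end{pmatrix}. \tag{2.4}$$

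Given $\sigma\in[0,\bar\sigma]$, the tangential step is

$$s^t=s^d+\tau s^c,\qquad \tau=\sigma+\delta\lambda-1,\qquad \lambda=\frac{\|s^d_x\|_W}{\sqrt\mu}. \tag{2.5}$$

This is the tangential step of [20] with centering parameter $\sigma+\delta\lambda$. Selecting that parameter after a preliminary solve with the same factorization is an idea of Mehrotra [16], although his rule is different.

**2.2. Filter entries and step length.** The two filter entries are

$$\xi(w)=\frac{\theta(w)}{\mu},\qquad \theta_g(w)=f(x)+c\mu.$$

The second is [20, (2.12)]. The first is a relative proximity measure of the kind used in path-following methods [23]. We measure steps in the local seminorm

$$\|s\|_w^2=\frac\pi\mu\|s_x\|^2+\|X^{-1}s_x\|^2+\|Z^{-1}s_z\|^2.$$

Since $\pi\ge1$ and $x_iz_i\le n\mu$,

$$\|s_x\|^2\le\mu\|s\|_w^2,\qquad \|s_x\circ s_z\|_1\le\tfrac12n\mu\|s\|_w^2. \tag{2.6}$$

Fix $\Delta_{\max}\ge1$. For a radius $\Delta\in(0,\Delta_{\max}]$ let

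$$\alpha^n=\min\Big\{1,\frac{\Delta}{\|s^n\|_w}\Big\},\qquad \alpha^t=\min\Big\{1,\frac{\Delta}{1+\lambda}\Big\},\qquad a=(1+\lambda)\alpha^t,$$

with $\alpha^n=1$ if $\|s^n\|_w=0$. Note that $\min\{1,\Delta\}\le a\le\Delta$. The trial step, the trial point, and the predicted and actual reductions are

$$s=\alpha^ns^n+\alpha^ts^t,\quad w^+=w+s,\quad \mathrm{pred}=-\nabla\theta_g(w)^Ts,\quad \mathrm{ared}=\theta_g(w)-\theta_g(w^+).$$

A superscript $+$ denotes evaluation at $w^+$. The last block of (2.4) and $e^Tq=0$ give

$$X^+z^+=(1+\alpha^t\tau)\mu e+(1-\alpha^n)q+s_x\circ s_z,\qquad \mu^+=(1+\alpha^t\tau)\mu+\frac{s_x^Ts_z}{n}. \tag{2.7}$$

**2.3. Central neighborhood.** The method of [20] uses a centering parameter below one and enforces $\|h(x)\|+\theta_\ell(w)^p\le M\mu$. This combination can trap the iterates, whatever Hessian approximations are used.

**Proposition 2.1.** *Let $M>0$, $p\in[1,2]$, and $K=2+(4M)^{1/p}$. Apply [20, Algorithm 3.1], with these $M$ and $p$, to*

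$$\min\ x+\tfrac K3(x-4)^3\quad\text{s.t.}\quad x\ge0,$$

*starting from $(x_0,z_0)=(4,1)$. For any Hessian approximations for which the steps are defined, every iterate satisfies $\theta_\ell(w_k)+\mu_k\ge1$.*

*Proof.* The starting point is admissible because $\theta_\ell(w_0)=0$. As $n=1$ and $m=0$, we have $\theta\equiv0$. Hence the normal step vanishes and restoration is never called.

Suppose that $x\in[3,5]$ and $\mu\le4$, so that $z\le4/3$. An accepted point is positive and satisfies $x^+/x+z^+/z=2-\alpha^t(1-\sigma)\le2$. Therefore $\mu^+\le\mu$ and $z^+\le8/3$. The neighborhood condition gives

$$1+K(x^+-4)^2=f'(x^+)\le\tfrac83+(4M)^{1/p}<1+K,$$

so $x^+\in[3,5]$. By induction all iterates lie in this interval, where $\theta_\ell+\mu\ge f'(x)-z+3z\ge1$. □

We therefore leave the dual residual out of the neighborhood and use

$$\mathcal N=\{w:\ (x,z)>0,\ \ Xz\ge\gamma\mu e,\ \ \xi(w)\le M,\ \ \theta_g(w)\le G\},$$

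with fixed $M>0$ and $G\in\mathbb R$. In its place, we require of each trial point that

$$\sqrt{\mu^+}\ge(1-\alpha^t)\sqrt\mu+\omega\zeta,\qquad\text{where}\quad \zeta=\min\{a\sqrt\mu,\ \sqrt\pi\,\|s_x\|\}. \tag{2.8}$$

This test needs no function evaluation.

**2.4. Step estimates.** The tangential step may increase $\mu$. The next lemma shows that it is nevertheless a descent direction for $\theta_g$, with constants that do not involve the multipliers.

**Lemma 2.2.** *Let $w\in\mathcal N$, let $A$ have full column rank, and let (2.3) hold. Then*

$$-\nabla\theta_g(w)^Ts^t\ge\tfrac12(1+\lambda)^2\mu. \tag{2.9}$$

*Moreover, there is $C_s\ge1$, depending only on $n,\gamma,c_H,\Delta_{\max}$, such that*

$$\|s\|_w\le C_sa,\qquad \sqrt\pi\,\|s_x\|\le C_s\zeta. \tag{2.10}$$

*Proof.* Let $A^Tu=0$. From (2.3) and $Xz\ge\gamma\mu e$,

$$c_H\pi\|u\|^2\le\|u\|_W^2,\qquad \gamma\mu\|X^{-1}u\|^2\le u^TX^{-1}Zu\le2\|u\|_W^2. \tag{2.11}$$

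The Cauchy–Schwarz inequality then gives

$$|\mu e^TX^{-1}u|\le b\sqrt\mu\,\|u\|_W,\qquad |z^Tu|\le\sqrt{n\mu}\,(u^TX^{-1}Zu)^{1/2}\le b\sqrt\mu\,\|u\|_W.$$

Both $s^d_x$ and $s^c_x$ lie in the null space of $A^T$. Eliminating the $z$-components in (2.4) shows that

$$u^TWs^d_x=-r^Tu,\qquad u^TWs^c_x=\mu e^TX^{-1}u.$$

Hence $\|s^c_x\|_W\le b\sqrt\mu$. As $|\tau|\le1+\delta\lambda$ and $1+\delta b\le b$,

$$\|s^t_x\|_W\le(\lambda+|\tau|b)\sqrt\mu\le b(1+\lambda)\sqrt\mu. \tag{2.12}$$

Since $\nabla f=r-Ay+z$, we have $\nabla\theta_g^Ts^t=(r+z)^Ts^t_x+c\tau\mu$. Using (2.2) and $\frac{37}{12}b\lambda\le\frac14\lambda^2+10b^2$, we find

$$\begin{aligned}
\nabla\theta_g^Ts^t/\mu&\le-\lambda^2+|\tau|b\lambda+b(\lambda+|\tau|b)-c(1-\bar\sigma)+c\delta\lambda\\
&\le-\tfrac{11}{12}\lambda^2+\tfrac{37}{12}b\lambda-11b^2\\
&\le-\tfrac23\lambda^2-2\ \le\ -\tfrac12(1+\lambda)^2.
\end{aligned}$$

This proves (2.9).

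Next, $Z^{-1}s^t_z=-X^{-1}s^t_x+\tau\mu(XZ)^{-1}e$, and the last term has norm at most $(1+\lambda)\sqrt n/\gamma$. With (2.11) and (2.12), this yields $\|s^t\|_w\le C_t(1+\lambda)$, where $C_t$ depends only on $n,\gamma,c_H$. Thus

$$\|s\|_w\le\Delta+C_ta\le(\Delta_{\max}+C_t)a=:C_sa.$$

In particular $\sqrt\pi\|s_x\|\le C_sa\sqrt\mu$, which gives the second bound in (2.10). □

## 3. The interior-point filter method

The filter $\mathcal F$ is a finite set of pairs $(\xi^f,\theta_g^f)$. Adding $w$ means inserting $(\xi(w),\theta_g(w))$. Entries are never removed. A point $w$ is *acceptable* to $\mathcal F$ if

$$\max\{\xi^f-\xi(w),\ \theta_g^f-\theta_g(w)\}>\gamma_{\mathcal F}\,\xi^f\qquad\text{for all }(\xi^f,\theta_g^f)\in\mathcal F. \tag{3.1}$$

A subscript $k$ refers to the point $w_k$ and the radius $\Delta_k$.

**Algorithm 3.1** (Primal-dual interior-point filter method with relative measures).

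0. Choose $w_0$ with $(x_0,z_0)>0$, and $\gamma\in(0,1)$ with $X_0z_0\ge\gamma\mu_0e$. Choose $\bar\sigma,\beta,\eta,\kappa,\gamma_{\mathcal F}\in(0,1)$, $\gamma_1>0$, $\Delta_{\max}\ge1$, $\Delta_0\in(0,\Delta_{\max}]$, and the constants (2.2). Choose $M$ and $G$ so that $w_0\in\mathcal N$ and $\theta_\ell(w_0)^2\le M\mu_0$. Set $\mathcal F=\emptyset$. For $k=0,1,\dots$ perform steps 1–4.
1. If $\xi_k>\gamma_1\Delta_k^{1+\beta}$, **add** $w_k$ to the filter and call a restoration algorithm. It must return a point $w_{k+1}\in\mathcal N$, acceptable to the filter, with $\xi_{k+1}\le\gamma_1\Delta_k^{1+\beta}$ and $\theta_\ell(w_{k+1})^2\le M\mu_{k+1}$. In that case set $\Delta_{k+1}=\Delta_k$ and end the iteration.
2. Choose $H_k$ and $\sigma_k\in[0,\bar\sigma]$, and compute $s^n_k$ and $s^t_k$. After a rejection, reuse the previous ones. Form $w_k^+$.
3. If one of the following holds, **reject**: set $w_{k+1}=w_k$ and $\Delta_{k+1}=\Delta_k/2$, and end the iteration.
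   - (a) $w_k^+\notin\mathcal N$, or (2.8) fails.
   - (b) $w_k^+$ is not acceptable to the filter. Here $w_k$ counts as an entry if $\mathrm{pred}_k<\kappa\mu_k\xi_k^2$.
   - (c) $\mathrm{pred}_k\ge\kappa\mu_k\xi_k^2$ and $\mathrm{ared}_k<\eta\,\mathrm{pred}_k$.
4. If $\mathrm{pred}_k<\kappa\mu_k\xi_k^2$, **add** $w_k$ to the filter. Set $w_{k+1}=w_k^+$ and choose $\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$.

An iteration that adds $w_k$ is called a *filter iteration*. One that reaches step 4 without adding $w_k$ is a *descent iteration*. All others are rejections. The algorithm uses no Lipschitz or regularity constant.

As in [20], the restoration algorithm is left unspecified, and the analysis concerns runs in which it succeeds. Its task is solvable if there is a feasible $\bar x>0$ and $M,G$ are large enough. Indeed, every filter entry has $\xi^f>0$, because $\xi_k=0$ implies $s^n_k=0$ and then $\mathrm{pred}_k>0$ by (2.9). Suppose that $M>\|\nabla f(\bar x)-\bar X^{-1}e\|^2$ and $G>f(\bar x)+c$. Then $(x,0,X^{-1}e)$ is an admissible output for every $x$ close enough to $\bar x$.

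## 4. Global convergence to first-order critical points

We consider an infinite run of Algorithm 3.1, in which every call to restoration succeeds.

**Assumption 4.1.**

- (B1) The sequence $\{x_k\}$ is bounded.
- (B2) $\nabla f$ and $\nabla h$ are Lipschitz continuous, with one constant $L$, on those segments $[x_k,x_k^+]$ that lie in $\mathbb R^n_+$.
- (B3) Each $\nabla h(x_k)$ has full column rank.
- (B4) The matrices $H_k$ satisfy (2.3) with fixed $c_H$ and $C_H$.

No uniformity is required in (B3). We say that MFCQ holds at $x\ge0$ if

$$\nabla h(x)y=z,\quad z\ge0,\quad x^Tz=0\qquad\Longrightarrow\qquad(y,z)=0.$$

At a feasible point this is the dual form of the usual condition. A feasible point where it fails is a Fritz John point.

Read as conditions on the sequence $\{(w_k,H_k)\}$, hypotheses (A1)–(A5) of [20] imply Assumption 4.1 and MFCQ at all limit points. Conditions (B1)–(B3) are immediate, and $\pi_k$ and $H_k$ are bounded there. Their (A4) is the first lower bound in (2.3), and their (A5) is $\|\mathrm{KKT}(w_k)^{-1}\|\le C$. Let $N$ be an orthonormal basis of the null space of $A^T$. The leading block of $\mathrm{KKT}(w)^{-1}$ is $N(N^TWN)^{-1}N^T$, so $N^TWN\succeq I/C$, which completes (B4). Applying (A5) to vectors $(0,y,z)$ gives $\|(y,z)\|\le C\|(A_ky-z,X_kz)\|$, which yields MFCQ in the limit.

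Our main result is the following.

**Theorem 4.1.** *Let Assumption 4.1 hold. Then $\theta(w_k)\to0$, so all limit points of $\{x_k\}$ are feasible. If MFCQ holds at each of them, then:*

i) *The multipliers $(y_k,z_k)$ are bounded, and the radii $\Delta_k$ are bounded away from zero.*

ii) *There are only finitely many filter iterations, and hence finitely many restorations.*

iii) *For some $S<\infty$,*

$$\sum_{k=0}^\infty\big(\theta(w_k)+\theta_\ell(w_k)^2+\mu_k\big)\le S. \tag{4.1}$$

*In particular, every limit point of $\{w_k\}$ is then a KKT point, and for each $\epsilon>0$ at most $S\epsilon^{-2}$ iterations have $\theta(w_k)+\theta_\ell(w_k)^2+\mu_k>\epsilon^2$.*

Write $g_k=\theta_g(w_k)$ and $f_{\rm low}=\inf_kf(x_k)$. Let $B$ bound $\|\nabla f(x_k)\|$ and $\|\nabla h(x_k)\|$. All iterates lie in $\mathcal N$, so

$$\mu_k\le\bar\mu:=(G-f_{\rm low})/c,\qquad (\xi_k,g_k)\in[0,M]\times[f_{\rm low},G]. \tag{4.2}$$

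The first two lemmas adapt standard filter arguments [10, 22] and do not use MFCQ.

**Lemma 4.2.** *Each $w_k$ is acceptable to the filter at the start of iteration $k$. For $\epsilon>0$, the number of filter iterations with $\xi_k\ge\epsilon$ is at most*

$$J(\epsilon)=\Big(1+\frac{M}{\gamma_{\mathcal F}\epsilon}\Big)\Big(1+\frac{G-f_{\rm low}}{\gamma_{\mathcal F}\epsilon}\Big).$$

*Proof.* The first claim follows by induction from steps 1 and 3(b). By (3.1), the pairs of two filter iterations with $\xi_k\ge\epsilon$ therefore differ by more than $\gamma_{\mathcal F}\epsilon$ in some coordinate. The rectangle in (4.2) is covered by at most $J(\epsilon)$ squares of that side length, and each contains at most one such pair. □

**Lemma 4.3.** *Under Assumption 4.1, $\theta(w_k)\to0$.*

*Proof.* Suppose first that all iterations from some index on are rejections. Then $w_k$ is eventually constant and $\xi_k\le\gamma_1\Delta_k^{1+\beta}\to0$, so the claim holds.

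Otherwise each rejection has the same iterate as the next iteration that is not a rejection, and it suffices to treat filter and descent iterations. Fix $\epsilon>0$. Since $\theta(w_k)\le\bar\mu\xi_k$, Lemma 4.2 shows that only finitely many filter iterations have $\theta(w_k)\ge\epsilon$.

Assume that the set $\mathcal K$ of descent iterations with $\theta(w_k)\ge\epsilon$ is infinite. Each of them lowers $g_k$ by at least $\eta\kappa\mu_k\xi_k^2\ge D:=\eta\kappa\epsilon^2/\bar\mu$. Only filter iterations can raise $g_k$, so there are infinitely many of these.

For large $k\in\mathcal K$, let $l$ be the first filter iteration after $k$. Then $g_l\le g_k-D$, and $\xi_l\le\epsilon/\bar\mu$ by Lemma 4.2. Any $k'\in\mathcal K$ with $k'>l$ has $\xi_{k'}\ge\epsilon/\bar\mu\ge\xi_l$. Its acceptability thus forces $g_{k'}<g_l\le g_k-D$. Repeating this argument contradicts $g_k\ge f_{\rm low}$. □

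For the rest of the proof we assume MFCQ at the limit points. It also holds at each $x_k$, by (B3) and $x_k>0$. Hence it holds on the compact closure of $\{x_k\}$. For $x$ in this closure, $z\ge0$, and $\|y\|+\|z\|=1$, the continuous function $\|\nabla h(x)y-z\|+x^Tz$ is positive. By compactness and homogeneity there is $C_Q$ such that

$$\|y\|+\|z\|\le C_Q\big(\|A_ky-z\|+x_k^Tz\big)\qquad\text{for all }k,\ y\in\mathbb R^m,\ z\ge0. \tag{4.3}$$

Taking $z=0$ gives $\|y\|\le C_Q\|A_ky\|$.

In this section all constants, including those hidden in $\lesssim$ and $\mathcal O$, depend only on $n$, the parameters of the algorithm, and $L,c_H,C_H,B,f_{\rm low},C_Q$. We omit the index $k$ when a single iteration is considered.

The next lemma is the key step. It shows that the iterates satisfy a dual bound of the type imposed in [20], with $p=2$, although step 3 never tests it.

**Lemma 4.4.** *For all $k$, we have $\pi_k\lesssim1$ and $\theta_\ell(w_k)\lesssim\sqrt{\mu_k}$.*

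*Proof.* Consider an iteration that reaches step 4. The first block of (2.4) gives

$$Hs_x+As_y-s_z=-\alpha^tr. \tag{4.4}$$

By (2.10), $\|s\|_w\lesssim1$. Thus $\|s_x\|\lesssim1$ and $\|s_z\|\le\|z\|\,\|s\|_w\lesssim\pi$. Also $\|r\|\lesssim\pi$ and $\|H\|\lesssim\pi$. Hence $\|s_y\|\le C_Q\|As_y\|\lesssim\pi$, and so $\|y^+\|\lesssim\pi$. By (4.4),

$$r^+=(1-\alpha^t)r-Hs_x+\big(\nabla f(x^+)-\nabla f(x)\big)+(A^+-A)y^+.$$

The last three terms have norm $\mathcal O(\pi\|s_x\|)$. By (2.10), there is therefore a constant $C_\ell$ with

$$\theta_\ell(w^+)\le(1-\alpha^t)\theta_\ell(w)+C_\ell\sqrt\pi\,\zeta. \tag{4.5}$$

Define the nondecreasing sequences

$$\Pi_k=\max_{j\le k}\pi_j,\qquad R_k=\max\{\sqrt M,\ C_\ell\sqrt{\Pi_k}/\omega\}.$$

We claim that $\theta_\ell(w_k)\le R_k\sqrt{\mu_k}$ for all $k$. This holds at $k=0$ and after each restoration, and rejections preserve it. If it holds at an iteration $k$ that reaches step 4, then (4.5) and (2.8) give

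$$\theta_\ell(w_{k+1})\le R_k\big((1-\alpha^t_k)\sqrt{\mu_k}+\omega\zeta_k\big)\le R_k\sqrt{\mu_{k+1}}.$$

The claim follows by induction.

Now apply (4.3) to $(y_j,z_j)$ for $j\le k$, noting that $A_jy_j-z_j=r_j-\nabla f(x_j)$. This gives

$$\Pi_k\le1+C_Q\big(B+R_k\sqrt{\bar\mu}+n\bar\mu\big)\lesssim1+\sqrt{\Pi_k}.$$

Hence $\Pi_k\lesssim1$ and $R_k\lesssim1$. □

We can now bound the normal step without any bound on $\mathrm{KKT}(w)^{-1}$.

**Lemma 4.5.** *There is $C_n>0$ such that every iteration reaching step 2 satisfies*

$$\|s^n\|_w\le C_n\xi,\qquad \mathrm{pred}\ge\big(\tfrac12a-C_n\xi\big)\mu. \tag{4.6}$$

*Proof.* Write $s^n_x=u+v$ with $u=-A(A^TA)^{-1}h(x)$. Then $\|u\|\le C_Q\theta$ and $A^Tv=0$. Eliminating $s^n_z$ in (2.4) gives $Ws^n_x+As^n_y=-X^{-1}q$. Multiply by $v^T$ and use Lemma 4.4, (2.11), and $\mu\le\bar\mu$:

$$\|v\|_W^2=-v^THu-(X^{-1}v)^T(Zu+q)\lesssim\theta\big(\|v\|+\|X^{-1}v\|\big)\lesssim\frac{\theta}{\sqrt\mu}\|v\|_W.$$

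Thus $\|v\|_W\lesssim\xi\sqrt\mu$, and (2.11) yields $\sqrt{\pi/\mu}\,\|v\|+\|X^{-1}v\|\lesssim\xi$. The same bound holds for $u$, because $1/x_i\le z_i/(\gamma\mu)\lesssim1/\mu$ and $\sqrt{\pi/\mu}\lesssim1/\mu$. Finally, $Z^{-1}s^n_z=-X^{-1}s^n_x-(XZ)^{-1}q$ and $\|(XZ)^{-1}q\|\le\xi/\gamma$. This proves $\|s^n\|_w\lesssim\xi$.

Since $e^Tq=0$,

$$\nabla\theta_g^Ts^n=\nabla f^Ts^n_x=r^Ts^n_x+y^Th(x)+(Xz)^TX^{-1}s^n_x.$$

Each term is $\mathcal O(\mu\xi)$, by Lemma 4.4, (2.6), and $\|Xz\|\le n\mu$. By (2.9), the tangential step contributes at least $a\mu/2$ to $\mathrm{pred}$. This gives the second bound. □

The next lemma shows that only the filter can reject a short step. Its threshold does not depend on $\mu$.

**Lemma 4.6.** *There are $\Delta_*\in(0,1]$ and $C_\xi>0$ such that, in every iteration reaching step 2 with $\Delta\le\Delta_*$, neither 3(a) nor 3(c) holds, and*

$$\xi(w^+)\le C_\xi\Delta^2,\qquad \mathrm{pred}\ge\kappa\mu\xi^2,\qquad \theta_g(w^+)<\theta_g(w).$$

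*Proof.* Below, "small" means smaller than a constant. By step 1, $\xi\le\gamma_1\Delta^{1+\beta}$. For $\Delta\le1$ we have $a=\Delta$, $\alpha^t\le\Delta$, $|\alpha^t\tau|\le\Delta$, and $\|s\|_w\le C_s\Delta$. For small $\Delta$ it follows that $(x^+,z^+)>0$, and (4.6) gives $\alpha^n=1$.

By (2.6) and (2.7), for small $\Delta$,

$$\mu^+=\big(1+\alpha^t\tau+\mathcal O(\Delta^2)\big)\mu\ge\mu/2,\qquad \|q^+\|\lesssim\mu\Delta^2.$$

Since $h(x)+A^Ts_x=0$, we also have $\|h(x^+)\|\le\frac L2\|s_x\|^2\lesssim\mu\Delta^2$. Hence $\xi(w^+)\le C_\xi\Delta^2$ for some constant $C_\xi$. For small $\Delta$ this is at most $\min\{M,1-\gamma\}$, which also gives $X^+z^+\ge\gamma\mu^+e$.

To verify (2.8), note that $\zeta\le\Delta\sqrt\mu$ and

$$(1-\alpha^t+\omega\Delta)^2\le1-2\alpha^t+\tfrac12\delta\Delta+\Delta^2.$$

Moreover $\alpha^t(\tau+2)\ge\alpha^t(1+\delta\lambda)\ge\delta\Delta$. Therefore

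$$\mu^+/\mu-(1-\alpha^t+\omega\Delta)^2\ge\tfrac12\delta\Delta-\mathcal O(\Delta^2),$$

which is nonnegative for small $\Delta$.

Finally, (4.6) and $\xi\le\gamma_1\Delta^{1+\beta}$ give $\mathrm{pred}\ge\mu\Delta/4\ge\kappa\mu\xi^2$ for small $\Delta$. By (2.6),

$$|\mathrm{ared}-\mathrm{pred}|\le\frac L2\|s_x\|^2+\frac cn|s_x^Ts_z|\lesssim\mu\Delta^2.$$

So $\mathrm{ared}\ge\eta\,\mathrm{pred}>0$ for small $\Delta$. In particular $\theta_g(w^+)<\theta_g(w)\le G$, and $w^+\in\mathcal N$. □

We now show that the filter entries stay away from $\xi=0$. The treatment of restoration follows the idea of [20, Lemma 4.10].

**Lemma 4.7.** *There are constants $\xi_*>0$ and $\Delta_{\min}\in(0,1]$ such that $\xi_k\ge\xi_*$ in every filter iteration and $\Delta_k\ge\Delta_{\min}$ for all $k$.*

*Proof.* Let $\Delta_r=\min\{\Delta_*/2,\ (\gamma_1/(4C_\xi))^{1/(1-\beta)}\}$. Suppose that restoration is called in an iteration $k\ge1$ with $\Delta_k\le\Delta_r$. Iteration $k-1$ was not a restoration, since its output would have passed the test in step 1. So it reached step 2, with $\Delta_{k-1}\le2\Delta_k\le\Delta_*$. By Lemma 4.6,

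$$\xi(w_{k-1}^+)\le4C_\xi\Delta_k^2\le\gamma_1\Delta_k^{1+\beta}<\xi_k.$$

Thus $w_{k-1}^+\ne w_k$, so the trial point was rejected and $w_k=w_{k-1}$. But then $w_{k-1}^+$ improves on $w_{k-1}$ in both filter coordinates. It is therefore acceptable by Lemma 4.2, and Lemma 4.6 leaves no reason for its rejection. This contradiction shows that every restoration has

$$\xi_k>\gamma_1\min\{\Delta_0,\Delta_r\}^{1+\beta}.$$

If $w_k$ is added in step 4, then $\Delta_k>\Delta_*$ by Lemma 4.6, and so $a_k\ge\Delta_*$. From (4.6) and $\xi\le M$ we have

$$a\ge\Delta_*\ \text{ and }\ \mathrm{pred}<\kappa\mu\xi^2\quad\Longrightarrow\quad\xi>\frac{\Delta_*}{2(\kappa M+C_n)}. \tag{4.7}$$

Let $\xi_*$ be the smaller of these two lower bounds.

Now let $\Delta_a=\min\{\Delta_*,\ ((1-\gamma_{\mathcal F})\xi_*/(2C_\xi))^{1/2}\}$. A trial point with $\Delta_k\le\Delta_a$ satisfies $\xi(w_k^+)<(1-\gamma_{\mathcal F})\xi^f$ for every entry. By Lemma 4.6 it is not rejected. Only rejections reduce the radius, so we may take $\Delta_{\min}=\min\{\Delta_0,\Delta_a/2\}$. □

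*Proof of Theorem 4.1.* The first assertion is Lemma 4.3. Part i) follows from Lemmas 4.4 and 4.7. By Lemmas 4.2 and 4.7 there are at most $J=J(\xi_*)$ filter iterations, which is part ii).

Every iteration reaching step 2 has $a\ge\Delta_{\min}$. If $\xi\le\Delta_{\min}/(4C_n)$, then (4.6) gives $\mathrm{pred}\ge\Delta_{\min}\mu/4$. Otherwise $\xi$ is bounded below by a positive constant. Hence there is a constant $c_g>0$ such that

$$\mathrm{pred}\ge\kappa\mu\xi^2\quad\Longrightarrow\quad\eta\,\mathrm{pred}\ge c_g\mu. \tag{4.8}$$

In particular,

$$g_k-g_{k+1}\ge c_g\mu_k\qquad\text{in every descent iteration.} \tag{4.9}$$

The filter iterations divide the run into at most $J+1$ stretches. On each of them $g_k$ is nonincreasing and falls by at most $G-f_{\rm low}$. Moreover, at most $N_r=\log_2(\Delta_{\max}/\Delta_{\min})$ rejections occur in a row, and they leave the iterate unchanged. Therefore

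$$\sum_{k=0}^\infty\mu_k\le(1+N_r)\Big(J\bar\mu+\frac{(J+1)(G-f_{\rm low})}{c_g}\Big).$$

Since $\theta(w_k)\le M\mu_k$ and $\theta_\ell(w_k)^2\lesssim\mu_k$, this proves (4.1). The last assertions follow at once. □

The iteration count does not include the work inside restoration. However, neither the bound $J$ on the number of calls nor the accuracy in $\xi$ that they require depends on $\epsilon$.

Apart from the success of restoration, all hypotheses can be placed on the problem.

**Corollary 4.8.** *Let $\nabla f$ and $\nabla h$ be locally Lipschitz. Suppose that*

$$\mathcal L=\{x\ge0:\ f(x)+(c/M)\|h(x)\|\le G\}$$

*is bounded and that MFCQ holds on it. Then i)–iii) of Theorem 4.1 hold for every run with $H_k=\pi_kI$ and successful restorations, and $S$ depends only on the problem and the parameters.*

*Proof.* The set $\mathcal L$ is compact, and $w\in\mathcal N$ implies $x\in\mathcal L$. This gives (B1) and (B3), while (B4) holds with $c_H=C_H=1$. By (2.6), (2.10), and (4.2), the trial points $x_k^+$ lie in a fixed bounded set, which gives (B2). The constants $B$ and $C_Q$, and a lower bound for $f$, can be taken over $\mathcal L$. □

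The corollary applies to the problem of Proposition 2.1, where no restoration occurs. With $H_k=\pi_kI$, Algorithm 3.1 thus converges there to the solution $x=0$.

## 5. Convergence of the iterates

In this section constants may depend on the run. We first consider analytic problems, whose KKT points need not be isolated. We use the gradient inequality of Łojasiewicz [15]: if $\Phi$ is real analytic near $\bar v$, there are $\vartheta\in[1/2,1)$ and $C>0$ such that $|\Phi(v)-\Phi(\bar v)|^\vartheta\le C\|\nabla\Phi(v)\|$ near $\bar v$. The passage from such an inequality to finite length and rates is well known [2].

**Theorem 5.1.** *Let Assumption 4.1 hold, with MFCQ at all limit points of $\{x_k\}$. Let $f$ and $h$ be real analytic on an open set containing $\mathbb R^n_+$. Then*

$$\sum_{k=0}^\infty\big(\theta(w_k)+\theta_\ell(w_k)+\mu_k+\|x_{k+1}-x_k\|\big)<\infty,$$

*and $x_k$ converges to the primal part $x_*$ of a KKT point. Either the convergence is R-linear, or $\|x_k-x_*\|=\mathcal O(k^{-(1-\vartheta)/(2\vartheta-1)})$ for some $\vartheta\in(1/2,1)$.*

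*Proof.* After the last filter iteration, $g_k$ is nonincreasing with some limit $f_*$. There are infinitely many descent iterations, so $\varphi_k=g_k-f_*>0$ by (4.9).

Define the analytic function $\Phi(u,y)=f(u\circ u)+y^Th(u\circ u)$. Let $v_k=(u_k,y_k)$, where $u_k$ is the componentwise square root of $x_k$. Then

$$\nabla\Phi(v_k)=\big(2u_k\circ(r_k+z_k),\ h(x_k)\big),\qquad \|u_k\circ z_k\|^2\le n\mu_k\|z_k\|.$$

Lemma 4.4 and $\|h(x_k)\|\le M\mu_k$ give

$$\|\nabla\Phi(v_k)\|\lesssim\sqrt{\mu_k},\qquad |\Phi(v_k)-g_k|\lesssim\mu_k.$$

The limit points of $\{v_k\}$ form a compact set on which $\Phi=f_*$. Cover it by finitely many neighborhoods on which the gradient inequality holds, and let $\vartheta$ be the largest exponent. For large $k$,

$$\varphi_k^\vartheta\lesssim|\Phi(v_k)-f_*|^\vartheta+\mu_k^\vartheta\lesssim\sqrt{\mu_k}. \tag{5.1}$$

In a descent iteration, concavity, (4.9), and (5.1) yield

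$$\varphi_k^{1-\vartheta}-\varphi_{k+1}^{1-\vartheta}\ge(1-\vartheta)\varphi_k^{-\vartheta}c_g\mu_k\gtrsim\sqrt{\mu_k}.$$

At most $N_r$ rejections occur in a row, so $\sum_{j\ge k}\sqrt{\mu_j}\lesssim\varphi_k^{1-\vartheta}$. For large $k$, each term of the series in the statement is $\mathcal O(\sqrt{\mu_k})$, by Lemma 4.4, (2.6), and (2.10). Hence the series converges, $x_k\to x_*$, and $\|x_k-x_*\|\lesssim\varphi_k^{1-\vartheta}$. Theorem 4.1 supplies multipliers for $x_*$.

By (4.9) and (5.1), late descent iterations satisfy $\varphi_k-\varphi_{k+1}\ge c'\varphi_k^{2\vartheta}$ for some $c'>0$. If $\vartheta=1/2$, this is geometric decay. Otherwise convexity gives $\varphi_{k+1}^{1-2\vartheta}-\varphi_k^{1-2\vartheta}\ge(2\vartheta-1)c'$ in these iterations, so $\varphi_k=\mathcal O(k^{-1/(2\vartheta-1)})$. □

Our last result shows that the modifications do not prevent fast local convergence. Let $F(w)=(\nabla_x\ell(w),h(x),Xz)$.

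**Theorem 5.2.** *Let Assumption 4.1 hold and let $w_k\to w_*$. Suppose that $f$ and $h$ have Lipschitz second derivatives near $x_*$ and that $F'(w_*)$ is nonsingular. Let $\Delta_{\max}>\sqrt n/\gamma$ and $\nu\in(0,1/2)$. Suppose that, for large $k$, the algorithm takes $H_k=\nabla^2_{xx}\ell(w_k)$, $\sigma_k=\mu_k^\nu$, and $\Delta_{k+1}=\Delta_{\max}$ in step 4. Then eventually every iteration accepts the full step $s^n_k+s^t_k$, and*

$$\|w_{k+1}-w_*\|=\mathcal O(\|w_k-w_*\|^{1+\nu}).$$

*Proof.* Nonsingularity of $F'(w_*)$ implies MFCQ at $x_*$ and $x_*+z_*>0$. So Theorem 4.1 applies. We consider large $k$, beyond the last filter iteration.

Put $E=\theta_\ell+\mu$. By Lemma 4.4, $E=\mathcal O(\sqrt\mu)=o(\sigma)$. The matrices $\mathrm{KKT}(w)=F'(w)$ have bounded inverses. Hence

$$\|s^n\|=\mathcal O(\mu),\qquad \lambda^2=-r^Ts^d_x/\mu=\mathcal O(\theta_\ell^2/\mu)=\mathcal O(1),\qquad \|s\|=\mathcal O(E).$$

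For each $i$, one of $x_i,z_i$ is bounded away from zero. The other is then $\mathcal O(\mu)$, and so is its increment, because $\|s\|_w\lesssim1$. Thus $s_x\circ s_z=\mathcal O(\mu E)$. Taylor's theorem, (4.4), and (2.7) give

$$\theta_\ell^+\le(1-\alpha^t)\theta_\ell+\mathcal O(E^2),\qquad \mu^+=\big(1-\alpha^t+\alpha^t(\sigma+\delta\lambda)+\mathcal O(E)\big)\mu.$$

Since $\alpha^t\ge\Delta_{\min}/(1+\lambda)$ is bounded away from zero, for large $k$ we obtain

$$\theta_\ell^+\le(1-\alpha^t)\theta_\ell+\tfrac14\alpha^t\sigma E,\qquad \mu^+\ge\big(1-\alpha^t+\tfrac12\alpha^t\sigma\big)\mu.$$

For any $Q\ge1$, these inequalities show that $\theta_\ell\le Q\mu$ implies $\theta_\ell^+\le Q\mu^+$. Consequently $E=\mathcal O(\mu)$ and $\lambda=\mathcal O(\sqrt\mu)=o(\sigma)$.

Now consider a late iteration that follows an accepted step, so that $\Delta=\Delta_{\max}>1$ and $\alpha^t=1$. The numbers $s^n_{x,i}/x_i$ and $s^n_{z,i}/z_i$ add up to $\mu/(x_iz_i)-1$, which has modulus at most $1/\gamma$. One of them is $\mathcal O(\mu)$. Hence $\|s^n\|_w\le\sqrt n/\gamma+o(1)$, and $\alpha^n=1$. By (2.7) and Taylor's theorem,

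$$X^+z^+=(\sigma+\delta\lambda)\mu e+\mathcal O(\mu^2),\qquad \mu^+=(1+o(1))\mu^{1+\nu},\qquad \theta(w^+)=\mathcal O(\mu^2).$$

Each product $x_i^+z_i^+$ is positive and has one positive factor, so $(x^+,z^+)>0$. Moreover $\xi(w^+)\to0$, and $\theta_g(w^+)\to\lim_k g_k$, which is less than $G$ by (4.9). Thus $w^+\in\mathcal N$. Test (2.8) holds because $\zeta=\mathcal O(\mu)=o(\sqrt{\mu^+})$.

Every pair involved in test 3(b) has first coordinate at least $\xi_*$, by Lemma 4.7 and (4.7). So $w^+$ is acceptable. Case 3(c) is excluded by (4.8) and $|\mathrm{ared}-\mathrm{pred}|=\mathcal O(\mu^2)$. The full step is therefore accepted, and by induction so are all later ones.

Finally, $\|w_k-w_*\|$, $\|F(w_k)\|$, and $\mu_k$ are of the same order, since $F'(w_*)$ is nonsingular and $E=\mathcal O(\mu)$. The rate follows from $\mu_{k+1}=(1+o(1))\mu_k^{1+\nu}$. □

## REFERENCES

[1] P. Armand, J. Benoist, and D. Orban, *Dynamic updates of the barrier parameter in primal-dual methods for nonlinear programming*, Comput. Optim. Appl., 41 (2008), pp. 1–25.

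[2] H. Attouch and J. Bolte, *On the convergence of the proximal algorithm for nonsmooth functions involving analytic features*, Math. Program., 116 (2009), pp. 5–16.

[3] J. Bolte and E. Pauwels, *Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs*, Math. Oper. Res., 41 (2016), pp. 442–465.

[4] R. H. Byrd, J. C. Gilbert, and J. Nocedal, *A trust region method based on interior point techniques for nonlinear programming*, Math. Program., 89 (2000), pp. 149–185.

[5] L. Chen and D. Goldfarb, *Interior-point $\ell_2$-penalty methods for nonlinear programming with strong global convergence properties*, Math. Program., 108 (2006), pp. 1–36.

[6] F. E. Curtis, X. Jiang, and Q. Wang, *Single-loop deterministic and stochastic interior-point algorithms for nonlinearly constrained optimization*, arXiv:2408.16186.

[7] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2112.14799.

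[8] P. Dvurechensky and M. Staudigl, *Barrier algorithms for constrained non-convex optimization*, arXiv:2404.18724.

[9] F. Facchinei, V. Kungurtsev, L. Lampariello, and G. Scutari, *Ghost penalties in nonconvex constrained optimization: Diminishing stepsizes and iteration complexity*, arXiv:1709.03384.

[10] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter, *Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming*, SIAM J. Optim., 13 (2002), pp. 635–659.

[11] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[12] C. C. Gonzaga, E. Karas, and M. Vanti, *A globally convergent filter method for nonlinear programming*, SIAM J. Optim., 14 (2003), pp. 646–669.

[13] O. Hinder and Y. Ye, *Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints*, arXiv:1807.00404.

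[14] D. Li and J. Milz, *A feasible-direction-type method for nonconvex optimization with infeasible starts*, arXiv:2610.38842.

[15] S. Łojasiewicz, *Une propriété topologique des sous-ensembles analytiques réels*, in Les Équations aux Dérivées Partielles, CNRS, Paris, 1963, pp. 87–89.

[16] S. Mehrotra, *On the implementation of a primal-dual interior point method*, SIAM J. Optim., 2 (1992), pp. 575–601.

[17] J. Nocedal, A. Wächter, and R. A. Waltz, *Adaptive barrier update strategies for nonlinear interior methods*, SIAM J. Optim., 19 (2009), pp. 1674–1693.

[18] Z. Pan, *Parallelizable interior-point ADMM for block-structured nonconvex programs*, arXiv:2611.20483.

[19] Y. Pei, Y. Lin, S. Fu, Z. Li, and D. Zhu, *A second-order descent interior-point algorithm for optimization with general inequality constraints*, arXiv:2612.44691.

[20] R. Silva, M. Ulbrich, S. Ulbrich, and L. N. Vicente, *A globally convergent primal-dual interior-point filter method for nonlinear programming: New filter optimality measures and computational results*, preprint, Optimization Online, 2008.

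[21] M. Ulbrich, S. Ulbrich, and L. N. Vicente, *A globally convergent primal-dual interior-point filter method for nonlinear programming*, Math. Program., 100 (2004), pp. 379–410.

[22] A. Wächter and L. T. Biegler, *Line search filter methods for nonlinear programming: Motivation and global convergence*, SIAM J. Optim., 16 (2005), pp. 1–31.

[23] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
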